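# Reliability of Non Deterministic Equilibria: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Le Roux's non deterministic equilibria, each agent is recommended a set of strategies, and each recommended strategy is a best response to at least one recommended profile of the opponents. That profile may be one among exponentially many. This paper determines how large a fraction of the profiles can be guaranteed. For $n$ agents with at most $m$ strategies each, where $m\ge2$ is fixed and preferences are strict partial orders, the answer is $n^{-\alpha_m+o(1)}$. The exponent is the value of an explicit minimisation in two variables. For instance $1.884<\alpha_2\le1.89$, and for $m\ge4$ the exponent is given by a single equation. When best responses are unique, the equilibria that reach the bound also meet Le Roux's dominance requirements. When ties are allowed, one of these requirements can force the fraction down to $\exp(-\Omega(n^{1/3}))$.

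## 1 Introduction

A finite game may lack a pure Nash equilibrium, and expected payoffs are unavailable when outcomes are merely ordered. Le Roux [7] therefore lets each agent choose a non-empty set of strategies. He proves that the sets can be chosen so that every strategy in use is undominated and is a best response to some profile in use. The latter requirement goes back to Bernheim's point rationalizability [4]. Duggan and Le Breton [6] give a general qualitative theory of such set-valued solutions.

Le Roux reads his equilibria as recommendations, and he evaluates them by averaging over the profiles that they contain. This raises a quantitative question: on what fraction of these profiles is a recommended strategy actually a best response? With $n$ agents and at most $m$ strategies each, his theorem guarantees the fraction $m^{1-n}$. One may hope for a fraction that does not depend on $n$.

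The closest quantitative results concern simple approximate Nash equilibria. Lipton, Markakis and Mehta [8] obtain them by sampling. Babichenko, Barman and Peretz [3] show that, for a fixed error, uniform distributions on *multisets* of size $O(\log n+\log m)$ suffice. Arieli and Babichenko [1] remove the dependence on $n$ by exempting a small fraction of the agents. These results do not answer the question, because a non deterministic strategy has no multiplicities and no agent is exempted.

### 1.1 Contribution

This paper calls *reliability* of an equilibrium the least of the above fractions, over all agents and all strategies in use. Let $\varepsilon(n,m)$ be the greatest reliability that can be guaranteed in all games with $n$ agents, at most $m$ strategies per agent, and strict partial orders as preferences. The main result is that, for every fixed $m\ge2$,
$$\varepsilon(n,m)=n^{-\alpha_m+o(1)}\qquad(n\to\infty),$$
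where $\alpha_m$ is given in Definition 4. So the exponentially small guarantee can be improved to a polynomial one, and the best exponent is $\alpha_m$.

For $m\ge4$ one has $\alpha_m=t_m\ln2$, where $t_m>m-1$ solves
$$t\ln\frac{t}{m-1}-t+m-1=1.$$
The first values are as follows.

| $m$ | $2$ | $3$ | $4$ | $5$ | $m\to\infty$ |
|---|---|---|---|---|---|
| $\alpha_m$ | in $(1.884,\,1.89]$ | in $(2.988,\,3]$ | $3.995\ldots$ | $4.952\ldots$ | $\sim m\ln2$ |

The games that show optimality have unique best responses. For games with this property, the result applies to Le Roux's full notion of equilibrium. In games with ties, the existence result does not ensure that strategies are undominated *within* the equilibrium. A second construction shows that this cannot be repaired: the requirement may force reliability to be at most $\exp(-n^{1/3}/40)$.

The existence proof applies Brouwer's theorem to distributions over non deterministic profiles and then draws one profile. Drawing from a fixed point is a familiar device, see [2]. The main tool is a sharp statement about random halves of random sets. It is in the spirit of the two-set consequences of reverse hypercontractivity [10, 11], and its proof couples measures one coordinate at a time, as Marton [9] does. The matching games use threshold tests with a gap, as in group testing [5]. Agents whose role is to observe subsets of other agents also appear in [1].

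### 1.2 Contents

Section 2 defines reliability. Section 3 defines and evaluates the exponent. Section 4 proves the statement about random halves, and Section 5 derives the existence of reliable equilibria. Section 6 builds the matching games and the games with ties.

## 2 Reliability of Non Deterministic Equilibria

This section recalls the setting of [7] and measures how well an equilibrium supports its strategies.

A game has finitely many agents, finite non-empty strategy sets $S_a$, and a function $P$ from strategy profiles to outcomes. Each agent $a$ has a strict partial order $\lhd_a$ over outcomes. In games with numerical payoffs, outcomes are payoff vectors and each agent compares its own payoffs.

A strategy $s\in S_a$ is a *best response* to $c\in S_{-a}$ if no $s'$ satisfies $P(s,c)\lhd_aP(s',c)$. It is *dominated on* $\gamma\subseteq S_{-a}$ if there is an $s'$ such that, for every $c\in\gamma$, either $P(s,c)=P(s',c)$ or $P(s,c)\lhd_aP(s',c)$, the latter holding at least once.

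**Definition 1 (Non deterministic equilibria [7]).** An nd profile is a product $\sigma=\prod_a\sigma_a$ of non-empty sets $\sigma_a\subseteq S_a$. Consider the following subsets of $S_a$.

- $BR^1_a(\gamma)$ contains the strategies that are not dominated on $S_{-a}$.
- $BR^2_a(\gamma)$ contains the strategies that are not dominated on $\gamma$.
- $BR^3_a(\gamma)$ contains the best responses to the elements of $\gamma$.
- $BR_a(\gamma)$ is the intersection of these three sets.

For $F$ among these four functions, $\sigma$ is an $F$-equilibrium if $\sigma_a\subseteq F_a(\sigma_{-a})$ for all $a$.

Every game has a $BR$-equilibrium [7, Lemma 26]. The next definition counts the witnesses that $BR^3$ asks for.

**Definition 2 (Share and reliability).** The share of $s\in S_a$ in $\sigma$ is
$$\mathrm{sh}_a(s,\sigma)=\frac{|\{c\in\sigma_{-a}\mid s\text{ is a best response to }c\}|}{|\sigma_{-a}|}.$$
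The reliability of $\sigma$ is $\mathrm{rel}(\sigma)=\min_a\min_{s\in\sigma_a}\mathrm{sh}_a(s,\sigma)$. The number $\varepsilon(n,m)$ is the minimum of $\max_\sigma\mathrm{rel}(\sigma)$ over all games with $n$ agents and at most $m$ strategies per agent.

A pure Nash equilibrium has reliability $1$. Positive reliability gives back Le Roux's notions, as stated below.

**Lemma 3.** An nd profile has positive reliability iff it is a $BR^3$-equilibrium. If best responses to pure profiles are unique, this holds iff it is a $BR$-equilibrium.

*Proof.* The first claim restates the definition. If $s$ is the only best response to $c$, then by finiteness and transitivity every other strategy is strictly worse than $s$ against $c$. So $s$ is not dominated on any set that contains $c$. ∎

For example, let $n\ge2$ agents choose between $0$ and $1$. Let the unique best response be $1$ when all opponents play $1$, and $0$ otherwise. The elimination procedure of [7] dismisses nothing, so it returns the full profile, whose reliability is $2^{1-n}$. A better guarantee therefore needs another method.

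## 3 The Exponent

This section defines $\alpha_m$ and evaluates it. It then proves two properties of $\alpha_m$: Lemma 7 serves the existence proof, and Lemma 8 serves the matching construction.

With $0\ln0=0$ and $K(0,0)=0$, define
$$\begin{aligned}
D(u,q)&=u\ln(u/q)-u+q &&(u\ge0,\ q>0),\\
d(r)&=\ln2+r\ln r+(1-r)\ln(1-r) &&(0\le r\le1),\\
K(w,v)&=v\,d(w/v) &&(0\le w\le v).
\end{aligned}$$
Informally, $D(u,q)$ is the large deviation cost of seeing $u$ Poisson points where $q$ are expected. Similarly, $K(w,v)$ is the cost of keeping $w$ points out of $v$ with fair coins.

Both $D$ and $K$ are non-negative and homogeneous of degree one. The function $d$ is symmetric about $1/2$, and it decreases from $\ln2$ to $0$ on $[0,1/2]$. Since $\partial_vK(w,v)=\ln(2(v-w)/v)$, the function $K(w,\cdot)$ decreases on $[w,2w]$ and increases afterwards.

**Definition 4 (Exponent).** A pair $(\lambda,\kappa)$ of non-negative reals is *feasible* if
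$$K(u,v)\le\lambda D(u,q)+\kappa D(v,q)\qquad\text{for all }q>0\text{ and }0\le u\le v/2.$$
For $m\ge2$, let $\alpha_m$ be the minimum of $(m-1)\lambda+\kappa$ over the feasible pairs.

Taking $u=0$ and $v=q=1$ shows that feasible pairs have $\lambda\ge\ln2$. Letting $q\to0$ instead shows that $\kappa>0$. For positive $\lambda,\kappa,v$, the right-hand side is least at $q=(\lambda u+\kappa v)/(\lambda+\kappa)$, so
$$\min_{q>0}\big(\lambda D(u,q)+\kappa D(v,q)\big)=v\,R_{\lambda,\kappa}(u/v),\tag{1}$$
where
$$R_{\lambda,\kappa}(r)=\lambda r\ln r-(\lambda r+\kappa)\ln\frac{\lambda r+\kappa}{\lambda+\kappa}.$$
Feasibility thus means that $d\le R_{\lambda,\kappa}$ on $[0,1/2]$. Direct computation gives
$$R_{\lambda,\kappa}(0)=\kappa\ln\Big(1+\frac\lambda\kappa\Big),\qquad R_{\lambda,\kappa}(1)=R'_{\lambda,\kappa}(1)=0,\qquad R''_{\lambda,\kappa}(r)=\frac1{r\,(r/\kappa+1/\lambda)}.$$
The function $J=R_{1,1}$ decreases on $[0,1]$ and satisfies
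$$d\Big(\frac r{1+r}\Big)=\frac{J(r)}{1+r}.\tag{2}$$
Hence $d(r)\le d(r/(1+r))\le J(r)$ on $[0,1/2]$, and $(1,1)$ is feasible. Since the feasible set is closed, the minimum in Definition 4 exists, and $\alpha_m\le m$.

The next lemma compares two functions $R$ through their values at $0$.

**Lemma 5.** If $0<\lambda\le\lambda'$, $\kappa\ge\kappa'>0$ and $R_{\lambda,\kappa}(0)\ge R_{\lambda',\kappa'}(0)$, then $R_{\lambda,\kappa}\ge R_{\lambda',\kappa'}$ on $[0,1]$.

*Proof.* The second derivative of the difference has the sign of $r(1/\kappa'-1/\kappa)+1/\lambda'-1/\lambda$, which is non-decreasing in $r$. So the difference is concave on some $[0,r_0]$ and convex on $[r_0,1]$. It vanishes at $1$ together with its derivative, so it is non-negative on $[r_0,1]$. It is then non-negative at both ends of $[0,r_0]$, hence on this interval too. ∎

The values announced in the introduction follow.

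**Lemma 6.** Let $t_m>m-1$ solve $D(t_m,m-1)=1$. Then $t_m\ln2\le\alpha_m\le m$, and $\alpha_m=t_m\ln2$ for $m\ge4$. Moreover $e\ln2\le\alpha_2\le1.89$.

*Proof.* Let $v=t_m/(m-1)$, so that $D(v,1)=1/(m-1)$. Feasibility at $u=0$ and $q=1$ gives $v\ln2\le\lambda+\kappa/(m-1)$. Hence $\alpha_m\ge t_m\ln2$. Note that $t_2=e$.

Let $m\ge4$. Then $1<v<2$, since $D(2,1)>1/3$. Put $\kappa=\ln2/\ln v\ge1$ and $\lambda=\kappa(v-1)$. Since $(v-1)/\ln v$ increases with $v$, we have $\lambda\le1$. Also $R_{\lambda,\kappa}(0)=\ln2=J(0)$. So $R_{\lambda,\kappa}\ge J$ by Lemma 5, and the pair is feasible. Its value is
$$\kappa\big((m-1)(v-1)+1\big)=\kappa(m-1)v\ln v=t_m\ln2.$$

For the last claim, let $F=R_{1.2,\,0.69}-d$. The sign of $F''$ is that of $1/6-r(1+1/0.69)$. So $F$ is convex on $[0,r_0]$ and concave on $[r_0,1/2]$, with $r_0=0.068\ldots$ One computes $F(0.01)>0.0028$ and $0<F'(0.01)<0.26$. The tangent at $0.01$ is therefore positive on $[0,r_0]$, and so is $F$. Since $F(1/2)>0$, the pair $(1.2,0.69)$ is feasible. ∎

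Informally, the next lemma says that any $m$ intensities can be thinned to a common intensity at a controlled cost. It uses a truncation of $D$: let $D^*(u,q)=D(u,q)$ if $u\le e^3q$, and $D^*(u,q)=2u$ otherwise.

**Lemma 7.** Let $(\lambda,\kappa)$ attain $\alpha_m$. For all $q>0$ and $u_1,\dots,u_m\ge0$ there is a $w\in[0,\min_ju_j]$ such that, for every $j$,
$$K(w,u_j)\le\kappa D^*(u_j,q)+\lambda\sum_{s\ne j}D^*(u_s,q).\tag{3}$$

*Proof.* First, let us locate the pair. Feasibility at $r=0$ gives $\lambda+\kappa\ge\kappa2^{1/\kappa}$. If $\kappa<1/2$, then $\lambda+\kappa>2$ and $\lambda>1$, so $(m-1)\lambda+\kappa>m$, which is impossible. Hence $\kappa\ge1/2$, and $\lambda>3/2$ is impossible for the same reason. Recall also that $\lambda\ge\ln2>1/2$. Let $Q=R_{3/2,\,1/2}$. Since $Q(0)=\ln2$, Lemma 5 gives $R_{\lambda,\kappa}\ge Q$.

Second, let us show that
$$R_{\lambda,\kappa}(r)\ge\frac{J(r)}{1+r}\qquad\text{for }1/5\le r\le1.\tag{4}$$
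The ratio $Q''/J''=(1+r)/(2r+2/3)$ decreases and equals $3/4$ at $1$. By the monotone form of l'Hôpital's rule, applied twice, $Q/J$ decreases on $(0,1)$ with limit $3/4$. Moreover
$$\frac{Q(1/3)}{J(1/3)}=0.824\ldots>\frac45,\qquad\frac{Q(1/4)}{J(1/4)}=0.844\ldots>\frac56.$$
These three bounds give (4) on $[1/3,1]$, on $[1/4,1/3]$ and on $[1/5,1/4]$ respectively.

Now let $u=\min_ju_j$ and $v=\max_ju_j$. If $v=0$ or $v>e^3q$, take $w=0$. The left-hand side of (3) is then at most $v\ln2$, and the right-hand side is at least $v$. Otherwise $D^*=D$ in all terms. Put $r=u/v$ and
$$w=u\quad\text{if }r\le1/5,\qquad w=\frac{uv}{u+v}\quad\text{if }r>1/5.$$
In both cases $u/2\le w\le u$ and $K(w,u)\le vJ(r)/2$. Indeed, in the first case $K(w,u)=vr\ln2$, while $J(r)\ge J(1/5)=0.291\ldots>\frac25\ln2$. In the second case $K(w,u)=vrJ(r)/(1+r)$ by (2).

If $u_j\le2w$, then by (1)
$$K(w,u_j)\le K(w,u)\le\tfrac12\big(D(u,q)+D(v,q)\big).$$
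This implies (3), because $\lambda,\kappa\ge1/2$ and the values $u,v$ are taken at two distinct indices.

If $u_j>2w$, then $u=u_s$ for some $s\ne j$. So it suffices to prove $K(w,u_j)\le\lambda D(u,q)+\kappa D(u_j,q)$. When $r\le1/5$, this is feasibility. When $r>1/5$, put $r'=u/u_j\in[r,1]$. Then $r'/(1+r')\le w/u_j<1/2$, so (2) and (4) give
$$K(w,u_j)\le u_j\frac{J(r')}{1+r'}\le u_jR_{\lambda,\kappa}(r').$$
Equation (1) concludes. ∎

The second property is a dual description of $\alpha_m$.

**Lemma 8.** Let $0<\alpha<\alpha_m$. There is a finite list of triples $(u_h,v_h,q_h)$, with $v_h,q_h>0$ and $0\le u_h\le v_h/2$, such that
$$\sum_hD(u_h,q_h)<1,\qquad(m-1)\sum_hD(v_h,q_h)<1,\qquad(m-1)\sum_hK(u_h,v_h)>\alpha.$$

*Proof.* For $x,y\ge0$, let $V(x,y)$ be the supremum of $\sum_hK(u_h,v_h)$ over the finite lists with $\sum_hD(u_h,q_h)\le x$ and $\sum_hD(v_h,q_h)\le y$. Since $(1,1)$ is feasible, $0\le V(x,y)\le x+y$. Lists can be scaled and concatenated, so $V$ is homogeneous and concave. It is also non-decreasing.

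So $V$ has a non-negative supergradient $(\lambda,\kappa)$ at the interior point $(1,1/(m-1))$. By homogeneity, $V(x,y)\le\lambda x+\kappa y$ everywhere, with equality at that point. Lists of length one show that $(\lambda,\kappa)$ is feasible. Hence $(m-1)V(1,1/(m-1))\ge\alpha_m$. Take a nearly optimal list and scale it down slightly. ∎

## 4 A Result on Random Halves of Sets

This section proves the probabilistic statement behind the existence result. Informally, take $m$ families of sets, none of which is very rare. An observer who sees only a random half of a set cannot be almost always right in naming a family that the set avoids.

Let $U$ be a finite set. A *product measure* on its subsets includes the elements independently, with probabilities that may differ. For a function $f$ on subsets of $U$, let
$$Tf(\rho)=2^{-|\rho|}\sum_{x\subseteq\rho}f(x).$$

**Lemma 9.** Let $m\ge2$ and $\alpha>\alpha_m$. There is a $\delta_0>0$, depending only on $m$ and $\alpha$, with the following property. Let $0<\delta<\delta_0$, let $\mu$ be a product measure, and let $f_1,\dots,f_m\ge0$ satisfy $\sum_jf_j\ge1$. Then for some $j$,
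$$\mu\{\rho\mid Tf_j(\rho)<\delta^\alpha\}<\delta.$$

*Proof.* Assume that each $A_j=\{\rho\mid Tf_j(\rho)<\delta^\alpha\}$ has measure at least $\delta$. Let $\nu_j$ be $\mu$ conditioned on $A_j$. Discard the elements of probability zero, write $U=\{1,\dots,N\}$, and let $q_i>0$ be the probability of $i$.

*A coupling.* Build random sets $\rho^1,\dots,\rho^m$ and $x$ one element at a time. At step $i$, let $u_{j,i}$ be the $\nu_j$-probability of containing $i$, given the part of $\rho^j$ built so far. Let $w_i$ be given by Lemma 7 for $q_i$ and $u_{1,i},\dots,u_{m,i}$. Draw a fresh uniform $\xi_i\in(0,1)$. Put $i$ in $\rho^j$ iff $\xi_i\le u_{j,i}$, and put $i$ in $x$ iff $\xi_i\le w_i$. Each $\rho^j$ then has law $\nu_j$ and includes $x$. Define
$$X_{j,i}=\begin{cases}1&i\notin\rho^j,\\2w_i/u_{j,i}&i\in x,\\2(u_{j,i}-w_i)/u_{j,i}&i\in\rho^j\setminus x,\end{cases}\qquad
Y_{j,i}=\begin{cases}q_i/u_{j,i}&i\in\rho^j,\\(1-q_i)/(1-u_{j,i})&i\notin\rho^j.\end{cases}$$
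The product $\Lambda_j=\prod_iX_{j,i}$ is almost surely positive. Moreover
$$\prod_iY_{j,i}=\frac{\mu(\rho^j)}{\nu_j(\rho^j)}=\mu(A_j)\ge\delta.\tag{5}$$

Given the past, the three cases that define $X_{j,i}$ have probabilities $1-u_{j,i}$, $w_i$ and $u_{j,i}-w_i$. After division by $X_{j,i}$, those that are non-zero become $1-u_{j,i}$, $u_{j,i}/2$ and $u_{j,i}/2$. These numbers depend on the past of $\rho^j$ only. By induction on $i$, for all fixed $x_0\subseteq\rho_0$,
$$\mathbb E\big[\mathbf 1(x=x_0,\ \rho^j=\rho_0)/\Lambda_j\big]\le\nu_j(\rho_0)\,2^{-|\rho_0|}.$$
Multiplying by $f_j(x_0)$ and summing gives
$$\mathbb E[f_j(x)/\Lambda_j]\le\mathbb E_{\nu_j}[Tf_j]<\delta^\alpha.\tag{6}$$

*Two one-step estimates.* For $0<p<1$, put $B_p=p(1+p)2^p$ and $C_p=p(1-p)e^{-3p}$. Since $B_p/C_p\to1$ as $p\to0$, we can fix $p$ such that $\alpha'=\alpha_mB_p/C_p<\alpha$. Indices are dropped in the two estimates.

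Let $G(t)=2^p(t^{1+p}+(1-t)^{1+p})-1$. Both $G$ and $d$ vanish at $1/2$ together with their derivatives, and $G''\le B_pd''$. So $G\le B_pd$, and
$$\mathbb E[X^p\mid\text{past}]=1+uG(w/u)\le\exp\big(B_pK(w,u)\big),\tag{7}$$
where $uG(w/u)$ is read as $0$ if $u=0$.

Let $\psi(r)=(1-p)r+p-r^{1-p}$. Then $\psi(1)=\psi'(1)=0$, and $\psi''(r)\ge C_p/r$ on $(0,e^3]$. So $\psi(r)\ge C_pD(r,1)$ on $[0,e^3]$. The ratio $\psi(r)/r$ increases for $r\ge1$, and $D(e^3,1)>2e^3$, so $\psi(r)\ge2C_pr$ beyond $e^3$. By the weighted inequality of arithmetic and geometric means,
$$\mathbb E[Y^p\mid\text{past}]=u^{1-p}q^p+(1-u)^{1-p}(1-q)^p\le1-q\psi(u/q)\le\exp\big(-C_pD^*(u,q)\big).\tag{8}$$

*Conclusion.* By (7) and (8), each of the $2m$ variables
$$\Lambda_j^p\exp\Big(-B_p\sum_iK(w_i,u_{j,i})\Big),\qquad\Big(\prod_iY_{j,i}\Big)^p\exp\Big(C_p\sum_iD^*(u_{j,i},q_i)\Big)$$
has expectation at most $1$. By Markov's inequality, with probability at least $1/2$ none of them exceeds $4m$. On this event, (5) gives for every $j$
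$$\sum_iD^*(u_{j,i},q_i)\le H,\qquad\text{where }H=\frac{p\ln(1/\delta)+\ln4m}{C_p}.$$
Summing (3) over $i$ then gives $\sum_iK(w_i,u_{j,i})\le\alpha_mH$. Therefore $p\ln\Lambda_j\le B_p\alpha_mH+\ln4m$ for every $j$. This reads $\Lambda_j\le C\delta^{-\alpha'}$, where $C$ depends only on $m$ and $p$.

Since $\sum_jf_j\ge1$, summing (6) over $j$ yields $\delta^{\alpha'}/(2C)<m\delta^\alpha$. This is false for small $\delta$. ∎

## 5 Existence of Reliable Equilibria

This section turns Lemma 9 into an equilibrium. Agents first choose their nd strategies at random. A fixed point ensures that every strategy that can be drawn is unlikely to have a small share.

**Theorem 10.** Let $m\ge2$ and $\alpha>\alpha_m$, and let $n$ be large enough in terms of $m$ and $\alpha$. Every game with $n$ agents and at most $m$ strategies per agent has an nd profile of reliability at least $(nm)^{-\alpha}$.

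*Proof.* Put $\delta=1/(nm)$, and assume that $\delta<\delta_0$. Let $\pi=(\pi_a)_a$ be a family of probability vectors on the sets $S_a$. Draw $\sigma$ by putting each $s$ in $\sigma_a$ independently, with probability $\pi_a(s)/\max_{s'}\pi_a(s')$. Fix for each $a$ a strategy $o_a$ that maximises $\pi_a$. It is always drawn, so $\sigma$ is an nd profile. Let
$$\beta_{a,s}(\pi)=\Pr[\mathrm{sh}_a(s,\sigma)<\delta^\alpha].$$
This is a continuous function of $\pi$.

First, let us prove that every agent $a$ has a strategy $s$ with $\beta_{a,s}(\pi)<\delta$. Let $U$ be the disjoint union of the sets $S_b\setminus\{o_b\}$ for $b\ne a$. Let $\rho\subseteq U$ be the set of drawn elements. Its law is a product measure.

To any $x\subseteq U$ associate a random profile $c\in S_{-a}$ as follows. For each $b\ne a$, take $x\cap S_b$ and add $o_b$ if its size is even. Then draw $c_b$ uniformly from the resulting set, independently for different $b$. Let $f_s(x)$ be the probability that $s$ is a best response to $c$. Best responses exist, so $\sum_sf_s\ge1$.

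When $x$ is a uniform subset of $\rho$, the resulting sets are independent, and each is a uniform subset of odd size of $\sigma_b$. By symmetry, $c$ is then uniform on $\sigma_{-a}$. Hence $Tf_s(\rho)=\mathrm{sh}_a(s,\sigma)$. If $|S_a|<m$, complete the family with zero functions, which cannot satisfy the conclusion of Lemma 9. That lemma now gives the required $s$.

Second, define $\Phi(\pi)_a$ as the probability vector proportional to $\big(\max(0,\delta-\beta_{a,s}(\pi))\big)_{s\in S_a}$. By the first part, $\Phi$ is well defined and continuous. By Brouwer's theorem it has a fixed point $\pi$. There, $\pi_a(s)>0$ implies $\beta_{a,s}(\pi)<\delta$.

There are at most $nm=1/\delta$ pairs $(a,s)$ with $\pi_a(s)>0$. So with positive probability all of them have share at least $\delta^\alpha$. No other pair is ever drawn. ∎

The profile can also be made a $BR^1$-equilibrium. It suffices to delete first the strategies that are dominated on $S_{-a}$. By transitivity, a best response in the remaining game is a best response in the original game.

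## 6 Games without Reliable Equilibria

Subsection 6.1 describes a feedback mechanism, in which agents want to enter a small group but leave it when they are identified as members. Subsection 6.2 performs the identification with threshold tests, which matches Theorem 10. Subsection 6.3 performs it with dominance, which needs far fewer agents.

### 6.1 A Feedback Mechanism

Fix positive integers $\ell$ and $z$, and put $k=81\ell z$. There are $k$ *base agents*, named by the elements of $[k]=\{1,\dots,k\}$, with strategies $0$ and $1$. In a pure profile, $x\subseteq[k]$ denotes the set of those who play $1$.

**Definition 11 (Locator and feedback game).** A *locator* is a group of further agents together with a map $Z$. The payoff of each of these agents depends only on $x$ and on its own strategy. The map $Z$ sends each pure profile of the group to a subset of $[k]$ of size at most $z$.

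The *feedback game* involves the base agents, $8\ell^2$ disjoint copies of the locator, and one *gauge* with strategies $0$ and $1$. In a pure profile, let $W_i$ be the number of copies whose set $Z$ contains $i$.

- The gauge gets $1$ if it plays $1$ and $|x|>\ell$, or if it plays $0$ and $|x|\le\ell$. Otherwise it gets $0$.
- Base agent $i$ gets $1$ when playing $0$. When playing $1$, it gets $2$ if the gauge plays $0$ and $W_i<\ell$, and it gets $0$ otherwise.

For an nd profile $\sigma$, let $\rho=\{i\in[k]\mid1\in\sigma_i\}$. A copy *succeeds* if $Z(y)$ meets $\rho$ for every pure profile $y$ of this copy that $\sigma$ allows.

In a uniform element of $\sigma$, the set $x$ is included in $\rho$. It contains the elements of $\rho$ independently, each with probability $1/2$ or $1$. Moreover each $W_i$ is a sum of independent indicators, because the copies are disjoint.

**Lemma 12.** If $\mathrm{rel}(\sigma)>e^{-\ell/4}$, then $\ell<|\rho|<4\ell$ and some copy does not succeed.

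*Proof.* Assume $|\rho|\ge4\ell$. By Hoeffding's inequality, $\Pr[|x|\le\ell]\le e^{-\ell/2}$, so the gauge uses only $1$. Strategy $1$ then has share $0$ for every base agent. This contradicts $\rho\ne\emptyset$.

Assume $|\rho|\le\ell$. The gauge then uses only $0$. We have $\sum_i\mathbb E[W_i]\le8\ell^2z$, and at least $80\ell z$ base agents lie outside $\rho$. So some $i\notin\rho$ has $\mathbb E[W_i]\le\ell/10$. This agent uses strategy $0$, whose share is
$$\Pr[W_i\ge\ell]\le\frac{(\ell/10)^\ell}{\ell!}\le(e/10)^\ell<e^{-\ell}.$$
This is a contradiction too.

Finally, assume that all copies succeed. Then $\sum_{i\in\rho}\mathbb E[W_i]\ge8\ell^2$. Since $|\rho|<4\ell$, some $i\in\rho$ has $\mathbb E[W_i]\ge2\ell$. This agent uses strategy $1$. By the Chernoff bound, its share is at most $\Pr[W_i<\ell]\le e^{-\mathbb E[W_i]/8}\le e^{-\ell/4}$, a contradiction. ∎

### 6.2 The Matching Bound

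It remains to build a locator that succeeds in every sufficiently reliable profile. Informally, each of its agents is free to give almost any answer about $\rho$. However, no list of answers fits many disjoint sets at once, so a small set meets all the sets that the list fits.

**Theorem 13.** For fixed $m\ge2$, there are games with $n$ agents, at most $m$ strategies per agent, payoffs in $\{0,1,2\}$ and unique best responses, in which every nd profile has reliability at most $n^{-\alpha_m+o(1)}$.

*Proof.* Fix $0<\alpha<\alpha_m$ and a list $(u_h,v_h,q_h)_h$ given by Lemma 8. For a large integer $L$, put
$$\ell=L^3,\qquad M=\lceil2me^L\rceil,\qquad z=12\ell^2M,\qquad k=81\ell z,\qquad N=\lceil4\ell M\log_2k\rceil.$$

*Tests.* A test is a family of disjoint cells $E_{s,h}\subseteq[k]$, for $1\le s\le m-1$ and $h$ in the list. The agent of a test has strategies $0,\dots,m-1$, called answers. The correct answer is the least $s\ge1$ such that $|x\cap E_{s,h}|>u_hL$ for some $h$. If there is no such $s$, the correct answer is $0$. The agent gets $1$ for the correct answer and $0$ for any other.

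Say that a set $\rho\subseteq[k]$ *refutes* an answer $s\ge1$ if $|\rho\cap E_{s,h}|\le u_hL$ for all $h$. Say that it refutes $0$ if $|\rho\cap E_{s,h}|\ge v_hL$ for all $s$ and $h$.

Let $\rho$ come from an nd profile. A refuted answer $s\ge1$ has share $0$, since $x\subseteq\rho$. If $0$ is refuted, then by disjointness of the cells and the Chernoff bound its share is at most
$$\prod_{s,h}\Pr\big[\mathrm{Bin}(\lceil v_hL\rceil,\tfrac12)\le u_hL\big]\le\exp\Big(-(m-1)L\sum_hK(u_h,v_h)\Big)<e^{-\alpha L}.$$
So no refuted answer is used in a profile of reliability greater than $e^{-\alpha L}$.

*Choice of the tests.* Fix an integer $b$ with $\ell<b<4\ell$. Draw a test by placing the elements of $[k]$ independently, in cell $E_{s,h}$ with probability $q_hL/b$ and in no cell with the remaining probability.

Fix a set $\rho$ of size $b$. Its numbers of elements in the cells are multinomial. Prescribe these numbers for some of the cells, as $c_{s,h}L+O(1)$ with constants $c_{s,h}\ge0$. Since $L^2/b\to0$, the probability of these values is $1+o(1)$ times the product of the corresponding Poisson probabilities, with means $q_hL$. By Stirling's formula it equals
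$$\exp\Big(-L\sum D(c_{s,h},q_h)+o(L)\Big),$$
uniformly in $b$, where the sum ranges over the prescribed cells.

For an answer $s\ge1$, prescribe $\lfloor u_hL\rfloor$ in the cells $E_{s,h}$. For the answer $0$, prescribe $\lceil v_hL\rceil$ in all cells. By the first two inequalities of Lemma 8, for large $L$ the set $\rho$ refutes any given answer with probability at least $e^{-L}$.

Now fix $M$ pairwise disjoint sets of size $b$. They behave independently under the random test. So the probability that some answer is refuted by none of them is at most
$$m(1-e^{-L})^M\le me^{-2m}<1/2.$$
There are at most $k^{bM}<2^N$ such families of sets. Drawing $N$ independent tests and taking a union bound shows that there is a list of $N$ tests with the following property.

> $(*)$ For any $M$ pairwise disjoint sets of size $b$, there is a test in the list each of whose answers is refuted by one of these sets.

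*The locator.* Take the agents of one such list for each $b$ with $\ell<b<4\ell$. Let $y$ be a pure profile of these agents. Say that a set of size $b$ *fits* $y$ if it refutes none of the answers that $y$ gives in the list for $b$.

For each $b$, choose a maximal family of pairwise disjoint sets of size $b$ that fit $y$. By $(*)$, it has fewer than $M$ members. Let $Z(y)$ be the union of all members of all these families. Then $|Z(y)|\le3\ell\cdot M\cdot4\ell=z$. By maximality, $Z(y)$ meets every set that fits $y$.

*Conclusion.* Assume that the feedback game has a profile $\sigma$ with $\mathrm{rel}(\sigma)>e^{-\alpha L}$. For large $L$ this exceeds $e^{-\ell/4}$, so $\ell<|\rho|<4\ell$ by Lemma 12. No refuted answer is used, so $\rho$ fits every allowed profile of every copy. Hence all copies succeed, which contradicts Lemma 12.

Best responses are unique by construction. The number of agents is at most $k+1+24\ell^3N=e^LL^{O(1)}$. Given $n$, choose $L=(1-o(1))\ln n$ such that this number is at most $n$, and add agents with a single strategy. All reliabilities are then at most $n^{-\alpha+o(1)}$. Since $\alpha<\alpha_m$ is arbitrary, the claim follows. ∎

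Theorems 10 and 13, together with Lemma 3, give the main result.

**Corollary 14.** For every fixed $m\ge2$,
$$\lim_{n\to\infty}\frac{\ln(1/\varepsilon(n,m))}{\ln n}=\alpha_m.$$
The limit is the same if one considers only games with unique best responses and only their $BR$-equilibria.

### 6.3 Ties and Dominance

When ties are allowed, a single profile can make a strategy dominated. A locator can exploit this to detect any element of $\rho$. So no polynomial guarantee holds for $BR^2$-equilibria, nor for $BR$-equilibria, as stated below.

**Theorem 15.** For all large $n$, there is a game with $n$ agents, at most two strategies per agent and payoffs in $\{0,1,2\}$, in which every $BR^2$-equilibrium has reliability at most $\exp(-n^{1/3}/40)$.

*Proof.* Take $z=1$, so that $k=81\ell$. Fix a rooted binary tree whose leaves are the base agents and whose $k-1$ internal nodes have two children each. The locator has one agent per internal node. This agent chooses a child. It gets $1$ if the subtree of that child contains an element of $x$, and $0$ otherwise. The set $Z(y)$ consists of the leaf that is reached by following the choices $y$ from the root.

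Let $\sigma$ be a $BR^2$-equilibrium of the feedback game. In any copy, consider a node such that $\rho$ meets the subtree of exactly one child. Let us show that choosing this child dominates choosing the other, on the profiles that $\sigma$ allows.

- If $x$ meets the subtree of this child, which happens for $x=\rho$, then this choice is strictly better.
- Otherwise all base agents below the node play $0$. The agent of the node gets $0$ from either choice. Its choice can alter $W_i$ only for leaves $i$ below the node, and these get $1$ in any case. So both choices yield the same payoff vector.

The agent therefore uses only the child whose subtree meets $\rho$. By induction from the root, every copy succeeds whenever $\rho\ne\emptyset$. Lemma 12 then gives $\mathrm{rel}(\sigma)\le e^{-\ell/4}$.

The game has at most $730\ell^3$ agents. Take $\ell=\lfloor(n/730)^{1/3}\rfloor$, which is at least $n^{1/3}/10$ for large $n$, and add agents with a single strategy. ∎

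## 7 Conclusion

This paper measures how far the best response requirement in Le Roux's equilibria can be strengthened while keeping existence. For a fixed bound $m$ on the number of strategies, one witness can be replaced with a fraction $n^{-\alpha_m+o(1)}$ of the opponents' profiles, and no smaller exponent works. The strengthening is compatible with both dominance requirements when best responses are unique. With ties, undominatedness within the equilibrium rules out every polynomial guarantee. The paper does not determine the optimal rate in that last case. Nor does it provide an efficient algorithm for the equilibria of Theorem 10, whose existence rests on Brouwer's theorem.
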